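\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\def\indep{\perp \!\!\! \perp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{On a Short Proof that Generalized Monotonicity Has \\ No Identifying Power for Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a multi-valued outcome, treatment, and instrument, \cite{bai2024} prove that no restriction on potential treatments implying generalized monotonicity can tighten the identified set for average potential outcomes obtained from instrument exogeneity, unless the data reject the restriction. Their proof computes identified sets under two models and compares them. This paper proves the same theorem in a few lines without computing any identified set. Given a distribution that is exogenous and fits the data, we reproduce its marginal distributions of potential outcomes inside the restricted model by redrawing the outcomes of never-takers. The proof uses no lemmas and no bounds on the outcome. It therefore applies unchanged to arbitrary outcome spaces and to every parameter determined by the marginal distributions. We also recover the closed-form bounds from the same construction and show that generalized monotonicity cannot be weakened in the theorem.
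\end{abstract}

\section{Introduction} \label{sec:intro}

When the outcome, treatment, and instrument are binary, \cite{balke1997} find that the monotonicity condition of \cite{imbens1994}, if the data do not reject it, leaves the sharp bounds on the average treatment effect (ATE) where instrument exogeneity puts them. \cite{bai2024} extend this finding to multi-valued variables under a condition they call generalized monotonicity. Their main theorem also covers every stronger restriction on potential treatments, however complicated, as long as potential outcomes are left free. This paper gives a short and direct proof of that theorem.

The proof in \cite{bai2024} has three stages. It first derives the identified set under the restricted model by iteratively reallocating probability mass across response types. It then derives the identified set under mean independence. Finally, it shows that the two formulas agree and places instrument exogeneity between the two models. We replace all three stages by one construction. Take a distribution $Q$ in the restricted model and a distribution $R$ that is only exogenous, both fitting the data. Under $Q$, the individuals who decline treatment $d$ when most encouraged to take it never reveal $Y_d$. We give them a fresh value of $Y_d$, drawn from the corresponding group under $R$. The result is still in the restricted model, still fits the data, and has the same marginal distributions of potential outcomes as $R$.

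The freedom to alter outcomes that are never observed is not our idea. It underlies the bounds of \cite{robins1989} and \cite{manski1990}, the results of \cite{heckman2001} for a binary treatment, and Lemma A.1 of \cite{bai2024}. Closest in spirit is \cite{kitagawa2021}. For a binary treatment and instrument, he characterizes the identified sets for the marginal distributions by splitting each into an observed part and a remainder, and concludes that monotonicity adds nothing. Our contribution is to take the remainder directly from $R$, so that neither identified set has to be characterized.

Other related work concerns different parameters. \cite{kamat2019} shows that monotonicity can be informative about the joint distribution of potential outcomes. \cite{kolesar2026} give conditions under which it is uninformative about counterfactual policies, and \cite{bai2026} measure identifying power by linear programming.

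Section \ref{sec:setup} sets out the model. Section \ref{sec:main} states the theorem, explains the construction, and records two by-products. Section \ref{sec:not} gives a converse. The Appendix contains the proofs; that of the main theorem, in Appendix \ref{sec:proof}, relies only on the definitions and equation \eqref{eq:pq}.

\section{Setup and Notation} \label{sec:setup}

We adopt the framework of \cite{bai2024}. The outcome $Y$, treatment $D$, and instrument $Z$ take values in finite sets $\mathcal Y \subset \mathbb R$, $\mathcal D$, and $\mathcal Z$, each with at least two elements. They are generated from potential outcomes $(Y_d) = (Y_d : d \in \mathcal D)$ and potential treatments $(D_z) = (D_z : z \in \mathcal Z)$ by
\[ D = D_Z \quad \text{and} \quad Y = Y_D~. \]
Let $P$ be a distribution for $(Y, D, Z)$. Throughout, $P\{Z = z\} > 0$ for every $z \in \mathcal Z$, as is implicit in \cite{bai2024}, who condition on each of these events. A distribution $Q$ for $((Y_d), (D_z), Z)$ \emph{rationalizes} $P$ if $(Y, D, Z)$ has distribution $P$ under $Q$.

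A \emph{model} $\mathbf Q$ is a set of such distributions, and $\mathbf Q_0(P, \mathbf Q)$ consists of its members that rationalize $P$. The parameter is $\theta(Q) = (\mathbb E_Q[Y_d] : d \in \mathcal D)$, with identified set
\[ \Theta_0(P, \mathbf Q) = \{\theta(Q) : Q \in \mathbf Q_0(P, \mathbf Q)\}~. \]
Every ATE is a function of $\theta(Q)$. Two conditions on $Q$ are of interest.

\begin{assumption}[Instrument Exogeneity] \label{as:exog}
Under $Q$, $((Y_d), (D_z)) \indep Z$.
\end{assumption}

\begin{assumption}[Generalized Monotonicity] \label{as:mono}
Every $d \in \mathcal D$ has an instrument value $z^\ast(d)$, which may depend on $Q$, with
\begin{equation} \label{eq:mono}
Q\{D_{z^\ast(d)} \ne d,~ D_z = d \text{ for some } z \in \mathcal Z\} = 0~.
\end{equation}
\end{assumption}

In words, anyone who takes $d$ at some value of the instrument takes it at $z^\ast(d)$. If $Q$ satisfies Assumption \ref{as:exog} and rationalizes $P$, then for all $B \subseteq \mathcal Y$, $d \in \mathcal D$, and $z \in \mathcal Z$,
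\begin{equation} \label{eq:pq}
Q\{Y_d \in B, D_z = d\} = Q\{Y_d \in B, D_z = d \mid Z = z\} = P\{Y \in B, D = d \mid Z = z\}~.
\end{equation}

\section{Main Result} \label{sec:main}

Write $\mathbf Q_E^\ast$ for the model defined by Assumption \ref{as:exog}, and $\mathbf Q_{E,M}^\ast$ for the model defined by Assumptions \ref{as:exog} and \ref{as:mono} together. The next condition says that a model $\mathbf Q$ constrains only the potential treatments.

\begin{assumption}[Unrestricted Potential Outcomes] \label{as:free}
A member of $\mathbf Q_E^\ast$ belongs to $\mathbf Q$ whenever it gives $(D_z)$ the same distribution as some member of $\mathbf Q$ does.
\end{assumption}

The following is Theorem 3.1 of \cite{bai2024}.

\begin{theorem} \label{thm:main}
Let $\mathbf Q \subseteq \mathbf Q_{E,M}^\ast$ satisfy Assumption \ref{as:free}, and let $\mathbf Q_0(P, \mathbf Q)$ be nonempty. Then
\[ \Theta_0(P, \mathbf Q) = \Theta_0(P, \mathbf Q_{E,M}^\ast) = \Theta_0(P, \mathbf Q_E^\ast)~. \]
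\end{theorem}

The idea of the proof is as follows. Fix $Q \in \mathbf Q_0(P, \mathbf Q)$ and $R \in \mathbf Q_0(P, \mathbf Q_E^\ast)$, and split the distribution of $Y_d$ according to whether $D_{z^\ast(d)} = d$. On this event the data determine the distribution of $Y_d$, so $Q$ and $R$ already agree there. Off this event, under $Q$, nobody ever takes $d$, so $Y_d$ can be redrawn to agree with $R$ without affecting anything observable. Potential treatments are never touched, which is why further restrictions on them do not matter.

\begin{example}
Let $\mathcal D = \mathcal Z = \{0, 1\}$ and $Q\{D_1 \ge D_0\} = 1$, so that we may take $z^\ast(d) = d$. The distribution $R$ may have defiers. The never-takers of $Q$ receive a new $Y_1$, drawn from the never-takers and defiers of $R$ pooled together. The always-takers of $Q$ receive a new $Y_0$, drawn from the always-takers and defiers of $R$ pooled together. Compliers are left alone.
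\end{example}

\subsection{Marginal Distributions of Potential Outcomes}

The proof matches whole marginal distributions and uses neither the finiteness nor the ordering of $\mathcal Y$. It therefore yields more than Theorem \ref{thm:main}. Let $\Lambda(Q)$ be the vector that lists the distribution of each $Y_d$ under $Q$.

\begin{corollary} \label{cor:marg}
Theorem \ref{thm:main} remains true when $\mathcal Y$ is an arbitrary measurable space and $\theta(Q)$ is replaced by $\Lambda(Q)$, or by any function of $\Lambda(Q)$.
\end{corollary}

\begin{remark}
Corollary \ref{cor:marg} covers quantile treatment effects and unbounded outcomes. It carries the conclusion of \cite{kitagawa2021} over to multi-valued treatments and instruments, and it includes the extension to real-valued outcomes that \cite{bai2024} mention in a footnote. The construction need not reproduce the joint distribution of $(Y_d)$ under $R$, and by \cite{kamat2019} no construction can do so in general.
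\end{remark}

\subsection{Identified Sets in Closed Form}

Although Theorem \ref{thm:main} does not need them, the explicit bounds also follow from the construction. Let $\mathbf Q_{\it MI}^\ast$ be the set of $Q$ for which $\mathbb E_Q[Y_d \mid Z = z] = \mathbb E_Q[Y_d]$ for all $d$ and $z$. Let $y^L$ and $y^U$ be the smallest and largest elements of $\mathcal Y$. The next result combines Theorems 3.2 and 3.3 of \cite{bai2024}.

\begin{corollary} \label{cor:box}
Under the hypotheses of Theorem \ref{thm:main}, take the values $z^\ast(d)$ from any $Q \in \mathbf Q_0(P, \mathbf Q)$, and put
\[ \beta_d = \mathbb E_P[Y \mathbf 1\{D = d\} \mid Z = z^\ast(d)]~, \qquad \pi_d = P\{D \ne d \mid Z = z^\ast(d)\}~. \]
Then every model $\mathbf Q'$ with $\mathbf Q \subseteq \mathbf Q' \subseteq \mathbf Q_{\it MI}^\ast$ satisfies
\begin{equation} \label{eq:box}
\Theta_0(P, \mathbf Q') = \prod_{d \in \mathcal D} \left[\beta_d + \pi_d y^L,~ \beta_d + \pi_d y^U\right]~.
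\end{equation}
\end{corollary}

\section{Models That Do Not Satisfy Assumption \ref{as:mono}} \label{sec:not}

\cite{bai2024} give examples of models that violate generalized monotonicity and do have identifying power. Every violation in fact produces such an example.

\begin{theorem} \label{thm:converse}
Let $\mu$ be a distribution of $(D_z)$ that violates Assumption \ref{as:mono}, and let $\mathbf Q_\mu$ consist of the members of $\mathbf Q_E^\ast$ under which $(D_z)$ has distribution $\mu$. Then, for some $P$,
\[ \emptyset \ne \Theta_0(P, \mathbf Q_\mu) \subsetneqq \Theta_0(P, \mathbf Q_E^\ast)~. \]
\end{theorem}

\begin{remark}
The model $\mathbf Q_\mu$ satisfies Assumption \ref{as:free}. Hence Theorem \ref{thm:main} becomes false if Assumption \ref{as:mono} is replaced by any strictly weaker condition on the distribution of potential treatments.
\end{remark}

\appendix
\section{Proofs of Main Results}

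\subsection{Proof of Theorem \ref{thm:main}} \label{sec:proof}

Since $\mathbf Q \subseteq \mathbf Q_{E,M}^\ast \subseteq \mathbf Q_E^\ast$, it suffices to show that $\theta(R) \in \Theta_0(P, \mathbf Q)$ for each $R \in \mathbf Q_0(P, \mathbf Q_E^\ast)$. Pick $Q \in \mathbf Q_0(P, \mathbf Q)$, take $z^\ast(d)$ from Assumption \ref{as:mono} for $Q$, and let $A_d = \{D_{z^\ast(d)} = d\}$. By \eqref{eq:pq},
\begin{equation} \label{eq:agree}
Q\{Y_d \in B, A_d\} = R\{Y_d \in B, A_d\} \quad \text{for all } B \subseteq \mathcal Y~, \quad \text{and hence} \quad Q(A_d^c) = R(A_d^c)~.
\end{equation}
Draw $((Y_d), (D_z), Z)$ from $Q$. Independently, draw for each $d$ a variable $W_d$ from $R\{Y_d \in \cdot \mid A_d^c\}$, or from any distribution on $\mathcal Y$ if $R(A_d^c) = 0$. Set
\[ \tilde Y_d = \begin{cases} Y_d & \text{on } A_d~, \\ W_d & \text{on } A_d^c~, \end{cases} \]
and let $\tilde Q$ be the distribution of $((\tilde Y_d), (D_z), Z)$.
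\begin{enumerate}
\item[(a)] \emph{$\tilde Q$ belongs to $\mathbf Q$.} The vector $((\tilde Y_d), (D_z))$ is a function of $((Y_d), (D_z), (W_d))$, which is independent of $Z$. The distribution of $(D_z)$ is unchanged, so Assumption \ref{as:free} applies.
\item[(b)] \emph{$\tilde Q$ rationalizes $P$.} By \eqref{eq:mono}, $D = d$ implies $A_d$ almost surely. So $(\tilde Y_D, D, Z) = (Y_D, D, Z)$ almost surely.
\item[(c)] \emph{Each $Y_d$ has the same distribution under $\tilde Q$ as under $R$.} By independence and \eqref{eq:agree},
\begin{align*}
\tilde Q\{Y_d \in B\} &= Q\{Y_d \in B, A_d\} + Q(A_d^c) \Pr\{W_d \in B\} \\
&= R\{Y_d \in B, A_d\} + R\{Y_d \in B, A_d^c\} = R\{Y_d \in B\}~.
\end{align*}
\end{enumerate}
Thus $\theta(R) = \theta(\tilde Q) \in \Theta_0(P, \mathbf Q)$. \qed

\subsection{Proof of Corollary \ref{cor:marg}}

Equation \eqref{eq:pq} and the preceding proof hold word for word with $B$ ranging over the measurable subsets of $\mathcal Y$. Step (c) states that $\Lambda(\tilde Q) = \Lambda(R)$. \qed

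\subsection{Proof of Corollary \ref{cor:box}}

Steps (a) and (b) do not depend on the distributions of the $W_d$. For any choice of these distributions on $\mathcal Y$, we therefore have $\tilde Q \in \mathbf Q_0(P, \mathbf Q)$, and \eqref{eq:pq} gives $\mathbb E_{\tilde Q}[Y_d] = \beta_d + \pi_d \mathbb E[W_d]$. Each $\mathbb E[W_d]$ can be set anywhere in $[y^L, y^U]$, separately for each $d$. So the product in \eqref{eq:box} lies in $\Theta_0(P, \mathbf Q) \subseteq \Theta_0(P, \mathbf Q')$.

The reverse inclusion is the bound of \cite{robins1989} and \cite{manski1990}: if $R \in \mathbf Q_0(P, \mathbf Q')$, then
\[ \mathbb E_R[Y_d] = \mathbb E_R[Y_d \mid Z = z^\ast(d)] = \beta_d + \mathbb E_R[Y_d \mathbf 1\{D \ne d\} \mid Z = z^\ast(d)]~, \]
and the last term lies between $\pi_d y^L$ and $\pi_d y^U$. \qed

\subsection{Proof of Theorem \ref{thm:converse}}

Fix a treatment $d$ for which \eqref{eq:mono} fails at every instrument value. This means that
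\[ c := \mu\{D_z = d \text{ for some } z\} > \max_{z \in \mathcal Z} \mu\{D_z = d\} =: m~. \]
Generate $P$ by drawing $(D_z)$ from $\mu$, drawing $Z$ independently and uniformly, and setting all potential outcomes equal to $y^L$. Then $\mathbf Q_0(P, \mathbf Q_\mu) \ne \emptyset$. For any $Q$ in this set, \eqref{eq:pq} gives $Q\{Y_d \ne y^L, D_z = d\} = 0$ for every $z$. Hence $Q\{Y_d = y^L\} \ge c$ and $\mathbb E_Q[Y_d] \le c y^L + (1 - c) y^U$.

Now use a common threshold variable, as in \cite{vytlacil2002}. Let $U$ be uniform on $[0, 1]$ and independent of $Z$. For each $z$, define $D_z$ as a function of $U$ that has the same marginal distribution as under $\mu$ and equals $d$ exactly when $U < \mu\{D_z = d\}$. Set $Y_d = y^U$ when $U \ge m$, and set potential outcomes equal to $y^L$ in all other cases. The resulting distribution $R$ is exogenous, gives $(D, Z)$ the same distribution as $P$, and always has $Y = y^L$. So $R \in \mathbf Q_0(P, \mathbf Q_E^\ast)$. Since
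\[ \mathbb E_R[Y_d] = m y^L + (1 - m) y^U > c y^L + (1 - c) y^U~, \]
we have $\theta(R) \notin \Theta_0(P, \mathbf Q_\mu)$. \qed

\end{document}
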